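\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\verts}{vert}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cro}{cr}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Note on the Shadows of the Mixed-Integer Hull of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed-integer hull of a polytope with $n$ integer variables, $d$ continuous variables and data of encoding size $\varphi$ can have on the order of $\varphi^{n-1}$ vertices. We ask how many of them survive a projection. For fixed $n$, we prove that a $k$-dimensional linear image of the hull has at most $\varphi^{k-1}$ vertices, up to a factor polynomial in $\log\varphi$ and in the number of vertices of the polytope. The exponent is optimal for every $k\le n$. It follows that the graph of the hull has diameter nearly linear in $\varphi$. We also show that for $n\ge2$ the worst-case exponent of $\varphi$ in the number of facets is $\Theta(\min\{n+d,2^n\})$.
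\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mixed-integer hull, shadow, parametric integer programming, diameter

\section{Introduction}

Let $V\subseteq\Q^{n+d}$ be finite, let $P=\conv(V)$, and let $P_{MI}=\conv(P\cap(\Z^n\times\R^d))$ be the mixed-integer hull of $P$. Throughout, $\varphi\ge2$ is a number such that the first $n$ coordinates of each point of $V$ are at most $2^\varphi$ in absolute value. The largest encoding size of a point of $V$ is one such number.

For fixed $n$ and a fixed number of inequalities, Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} proved that an integer hull has $O(\varphi^{n-1})$ vertices. B\'ar\'any, Howe and Lov\'asz~\cite{BHL} constructed, for each $n\ge2$, rational simplices in $\R^n$ of encoding size $O(\varphi)$ whose integer hulls have $\Omega(\varphi^{n-1})$ vertices. Hildebrand, Oertel and Weismantel~\cite{HOW} showed that continuous variables do not raise the exponent: $P_{MI}$ has $O(|V|^{n+1}\varphi^{n-1})$ vertices, whatever $d$ is. They used this to minimize concave functions over $P_{MI}$. See~\cite{CVGMZ} for further vertex bounds and for recent work on edges.

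Often only a \emph{shadow} of $P_{MI}$ matters, that is, its image under a linear map. This is the case for a concave objective that depends on $k$ linear forms, and for the extreme supported solutions of a problem with $k$ objectives. For $k=2$, the vertices of a shadow account for the breakpoints of a problem with objective $c+\lambda c'$. How many vertices can a shadow have? For polytopes with $m$ facets in fixed dimension $n$, projecting gains nothing in the worst case: a planar shadow can have $\Theta(m^{\lfloor n/2\rfloor})$ vertices, the same order as in the upper bound theorem~\cite{AZ}. We show that the dependence on $\varphi$ behaves in the opposite way. To our knowledge, no exponent smaller than $n-1$ was known, even for planar shadows of integer hulls.

In Section~\ref{sec:red}, we reduce the question to counting the integer points of a simplex that are optimal for generic objectives from a $k$-dimensional space. Section~\ref{sec:int} carries out this count and is the main part of the note. In Section~\ref{sec:vert}, we conclude that for fixed $n$ a shadow of $P_{MI}$ of dimension $k$ has
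\[
O\bigl(|V|^{n+1}\,\varphi^{k-1}\,(\log\varphi)^{2^n}\bigr)
\]
vertices (Theorem~\ref{thm:vertices}). The exponent $k-1$ is optimal for every $k\le n$.

In Section~\ref{sec:faces}, we use shadows to count the facets of $P_{MI}$ itself. The vertex bound of~\cite{HOW} and the upper bound theorem~\cite{McM} give the exponent $(n-1)\lfloor(n+d)/2\rfloor$ for $\varphi$, which grows with $d$. In the special case of the two-row continuous corner relaxation, the number of facets is polynomial in the input size~\cite{BHK}. We prove that the exponent is always at most $\min\{n+d,2^n\}-1$ (Theorem~\ref{thm:faces}), and that this is optimal up to a factor of four for $n\ge2$ (Example~\ref{ex:lower}). So continuous variables do raise the exponent for facets, but only up to a limit that depends on $n$ alone.

Planar shadows also give short paths.

\begin{theorem}[Diameter of the mixed-integer hull]\label{thm:diam}
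For fixed $n$, the graph of $P_{MI}$ has diameter $O(|V|^{n+1}\varphi(\log\varphi)^{2^n})$. For every $n\ge2$, there are examples with $|V|=3$ and diameter $\Omega(\varphi)$.
\end{theorem}

For comparison, the bound of Kleinschmidt and Onn~\cite{KO} for general lattice polytopes is linear in the side length of an enclosing box, and hence exponential in $\varphi$. Counting vertices gives only $O(|V|^{n+1}\varphi^{n-1})$.

\paragraph{Notation:}
For $Q\subseteq\R^n$, let $Q_I=\conv(Q\cap\Z^n)$. For $F\subseteq\R^n\times\R^d$, let $F_x=F\cap(\{x\}\times\R^d)$, and let $\proj$ be the projection onto $\R^n$. Linear forms are written as row vectors. A form is \emph{generic} if it vanishes on no nonzero rational vector. Its \emph{width} on a compact set is the difference between its maximum and its minimum there. For a rational subspace $L\subseteq\R^n$, we write $L^*$ for the lattice of linear forms on $L$ that are integral on $L\cap\Z^n$. A set \emph{splits into} some sets if it is their union. Logarithms are binary.

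\section{Reduction to generic objectives on a simplex}\label{sec:red}

The first reduction is the one behind the vertex bound in~\cite{HOW}. We include the short argument.

\begin{lemma}[Relevant simplices]\label{lem:simplices}
$P_{MI}$ is the convex hull of at most $|V|^{n+1}$ polytopes, each of which is an affine image of the integer hull of a rational simplex in $[-2^\varphi,2^\varphi]^n$.
\end{lemma}

\begin{proof}
A vertex $(x,y)$ of $P_{MI}$ has $x\in\Z^n$ and is a vertex of $P_x$. The fiber $P_x$ is a linear image of the polytope
\[
\Bigl\{\lambda\in\R^V_{\ge0}:\ \sum_{v\in V}\lambda_v(\proj(v),1)=(x,1)\Bigr\},
\]
so $(x,y)$ is the image of a vertex $\lambda$. The support $V'$ of $\lambda$ has affinely independent projections. Hence $|V'|\le n+1$, and $\proj$ maps $\conv(V')$ bijectively onto a simplex $\Delta$. The inverse map is affine and takes $\Delta_I$ to $\conv(V')_{MI}$, which contains $(x,y)$ and lies in $P_{MI}$.
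\end{proof}

The second reduction removes ties.

\begin{lemma}[Generic objectives]\label{lem:generic}
Let $Q\subseteq\R^n$ be a polytope and let $T\colon\R^n\to\R^k$ be linear, with $k\ge1$. There are a space $U$ of linear forms with $\dim U\le k$ and a set $S\subseteq Q\cap\Z^n$ with $|S|=|\verts(TQ_I)|$ such that each $z\in S$ minimizes a generic form $u_z\in U$ over $Q\cap\Z^n$.
\end{lemma}

\begin{proof}
For each vertex $w$ of $TQ_I$, choose a form $\theta_w$ on $\R^k$ whose only minimizer over $TQ_I$ is $w$. Let $T'$ and $\theta'_w$ be small perturbations of $T$ and $\theta_w$. Since $Q\cap\Z^n$ is finite, every minimizer $z_w$ of $\theta'_wT'$ over this set satisfies $Tz_w=w$. By avoiding countably many proper subspaces, we can choose $T'$ with no nonzero rational vector in its kernel, and then $\theta'_w$ so that $\theta'_wT'$ is generic. Let $U$ be the row space of $T'$, and let $S$ consist of the points $z_w$.
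\end{proof}

\section{Shadows of the integer hull}\label{sec:int}

In this section, $Q=\{x\in\R^n: a_lx\le b_l,\ l=1,\dots,m\}$ is a rational polytope, and $U$, $S$ and the forms $u_z$ are as in Lemma~\ref{lem:generic}. Constants in $O(\cdot)$ depend only on $n,m,k$ and on the constants in the hypotheses of the statement being proved.

A \emph{hyperplane} is a linear hyperplane of $U$. It \emph{crosses} a set $R\subseteq S$ if there are forms $u_z$, $z\in R$, strictly on both of its sides. For a finite set $H$ of hyperplanes, $\cro_H(R)$ is the number of those that cross $R$. We use two known results.

\smallskip
\emph{The flatness theorem} (see~\cite{KL}). A convex body in $\R^j$ with no integer point in its interior has width at most a constant, depending only on $j$, with respect to some nonzero integral form.

\smallskip
\emph{The cutting theorem}~\cite{CF,Cha}. Given $N$ affine hyperplanes in $\R^s$, with $s$ fixed, and $1\le r\le N$, one can cover $\R^s$ by $O(r^s)$ closed, possibly unbounded, simplices whose interiors each meet at most $N/r$ of the hyperplanes.

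\smallskip
Scale the forms $u_z$ to lie on the boundary of a cube centered at the origin of $U$, and apply the cutting theorem in each facet of the cube. For $1\le D\le A$ this gives the following.
\begin{equation}\label{eq:cut}
\text{If $\cro_H(R)=O(A)$, then $R$ splits into $O((A/D)^{k-1})$ sets with $\cro_H\le D$.}
\end{equation}

We measure a set of integer points by the number of bits needed to write it in suitable coordinates. For a rational subspace $L$, let $\size_L(R)$ be the least $E\ge0$ for which there are $n-\dim L$ linearly independent integral forms that vanish on $L$ and have width at most $2^E$ on $R$. We abbreviate $\size_{\{0\}}$ to $\size$. Note that $\size_{\R^n}(R)=0$ and that $|R|\le(2^{\size(R)}+1)^n$.

Part~(a) of the next lemma is a simple instance of the principle, familiar from Frank and Tardos~\cite{FT}, that a linear function has few orders of magnitude on short integer vectors.

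\begin{lemma}[Sets of small size]\label{lem:size}
Let $E\ge1$ and $\size_L(R)=O(E)$.
\begin{enumerate}[(a)]
\item Let $f$ be an affine function that is positive on $R$ and constant on each translate of $L$. Then $R$ splits into at most $n+1$ sets on each of which $\log f$ varies by $O(E)$.
\item Let $\tau\colon\R^n\to L$ be an affine map whose linear part is the identity on $L$. Let $\chi_1,\dots,\chi_q\in L^*$ be linearly independent, with $|\chi_i(\tau(z))|\le2^{O(E)}$ for all $z\in R$. If $L'\subseteq L$ is their common kernel, then $\size_{L'}(R)=O(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_t$ be forms as in the definition of $\size_L(R)$. They span the space of all forms that vanish on $L$.

(a) Fix $z_0\in R$ and put $\hat z=(1,\pi_1(z-z_0),\dots,\pi_t(z-z_0))$. For $z\in R$, this is an integer vector with entries at most $2^{O(E)}$ in absolute value, and $f(z)$ is a linear function of $\hat z$. List $R$ by increasing value of $f$. Start a new group whenever $\hat z$ is not in the span of its predecessors, and call that point the leader of the group. There are at most $n+1$ groups. Each $\hat z$ is a linear combination of the vectors of the leaders up to its own, and by Cramer's rule the coefficients are at most $2^{O(E)}$ in absolute value. If $z'$ is the leader of $z$, it follows that $f(z')\le f(z)\le2^{O(E)}f(z')$.

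(b) Since $L\cap\Z^n$ is a direct summand of $\Z^n$, the form $\chi_i$ extends to an integral form $\bar\chi_i$ on $\R^n$. The linear part $\tilde\chi_i$ of $\chi_i\circ\tau$ is another extension, so $\bar\chi_i-\tilde\chi_i=\sum_l\lambda_l\pi_l$ with $\lambda_l\in\R$. Then
\[
\bar\chi_i-\sum_l\lfloor\lambda_l\rfloor\pi_l=\tilde\chi_i+\sum_l(\lambda_l-\lfloor\lambda_l\rfloor)\pi_l
\]
is an integral extension of $\chi_i$ of width at most $2^{O(E)}$ on $R$. These $q$ extensions and $\pi_1,\dots,\pi_t$ are $n-\dim L'$ independent integral forms that vanish on $L'$.
\end{proof}

The points of $Q\cap(z+L)$ that are better than $z$ for the objective $u_z$ form a lattice-free set, which has a flat direction. Branching on such directions goes back to Lenstra~\cite{Len}. Partitioning a parameter space so that a flat direction persists is the method of Kannan~\cite{Kan} and of Eisenbrand and Shmonin~\cite{ES}, who vary the right-hand side. We need to compare all the widths of these lattice-free sets as $z$ varies, and the next lemma does this.

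Suppose that a seminorm $\|\cdot\|_z$ on the linear forms on $L$ is given for each point $z$ of a set. We call the set an \emph{$E$-chain} if it can be linearly ordered so that $\|\cdot\|_z\le2^{E/4}\|\cdot\|_{z'}$ whenever $z$ precedes $z'$.

\begin{lemma}[Comparable widths]\label{lem:widths}
Let $L\neq\{0\}$ be a rational subspace, let $A\ge1$, and let $R\subseteq S$ have $\size(R)=O(A)$. Then $R$ splits into $O(1)$ classes. For each class there are a set $H_L$ of $O(A)$ hyperplanes, an affine map $\tau\colon\R^n\to L$ whose linear part is the identity on $L$, and seminorms $\|\cdot\|_z$, such that the following hold for the points $z$ of the class.
\begin{enumerate}[(a)]
\item $|\chi(\tau(z))|\le\|\chi\|_z$ for all $\chi\in L^*$.
\item Some nonzero $\chi\in L^*$ has $\|\chi\|_z\le\omega$, where $\omega\ge1$ depends only on $n$.
\item Let $E\ge1$. A subset $R'$ of the class with $\size_L(R')=O(E)$ and $\cro_{H_L}(R')=O(E)$ splits into $O(1)$ $E$-chains.
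\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=\dim L$. For $z\in R$, let $v(z)$ be a vertex of $Q\cap(z+L)$ that minimizes $u_z$. Within $z+L$, it is determined by $j$ tight inequalities whose normals are linearly independent on $L$. Split $R$ so that these inequalities are the same for all points of a class. On a class, $v$ is then the restriction of an affine map on $\R^n$ that is constant on each translate of $L$ and satisfies $v(x)\in x+L$. Put $\tau(x)=x-v(x)$.

We decompose $\tau(z)$ as in the proximity argument of~\cite{CGST}. Choose signs $\epsilon_l=\pm1$ with $\epsilon_la_l\tau(z)\ge0$. The rational cone $\{w\in L:\epsilon_la_lw\ge0\text{ for all }l\}$ contains $\tau(z)$, and it is pointed because $Q$ is bounded. By Carath\'eodory's theorem,
\[
\tau(z)=\sum_{i=1}^t\mu_i(z)g_i,\qquad \mu_i(z)>0,
\]
where $g_1,\dots,g_t$ are linearly independent rational generators of extreme rays. There are $O(1)$ such cones, each with $O(1)$ extreme rays. After a further split we may therefore assume that $g_1,\dots,g_t$ do not depend on $z$. If $t=0$, the zero seminorms and $H_L=\emptyset$ satisfy (a)--(c), so let $t\ge1$.

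By the choice of signs, $a_l(v(z)+\mu_i(z)g_i)$ lies between $a_lv(z)$ and $a_lz$ for every $l$. Hence
\begin{equation}\label{eq:step}
v(z)+\mu_i(z)g_i\in Q.
\end{equation}
As $v(z)$ is optimal in its slice and $u_z$ is generic, this gives $u_zg_i>0$.

Each $\mu_i$ is the restriction of an affine function. We apply Lemma~\ref{lem:size}(a) to these functions, with the subspace $\{0\}$, and rescale the $g_i$ on each of the resulting classes. We also split according to an index that maximizes $\mu_i(z)u_zg_i$, and renumber. On each class we then have, for some $B=O(A)$ and all $i$,
\begin{equation}\label{eq:norm}
2^{-B}\le\mu_i(z)\le1,\qquad \mu_i(z)\,u_zg_i\le\mu_1(z)\,u_zg_1.
\end{equation}
This completes the definition of the classes. Set
\begin{align*}
\rho_i(z)&=\max\{\rho\in[0,1]:v(z)+\rho g_i\in Q\},&
r_i(z)&=\min\Bigl\{\frac{u_zg_1}{u_zg_i},\,2^B\Bigr\},\\
\beta_i(z)&=\min\{\rho_i(z),\,\mu_1(z)r_i(z)\},&
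\|\chi\|_z&=\sum_{i=1}^t\beta_i(z)\,|\chi g_i|.
\end{align*}
Let $H_L$ consist of those sets $\{u\in U:ug_1=2^sug_i\}$, with $i\le t$, $s\in\Z$ and $|s|\le B$, that are hyperplanes.

(a) By \eqref{eq:step} and \eqref{eq:norm}, we have $\mu_i\le\rho_i$ and $\mu_i\le\mu_1r_i$. Thus $\mu_i\le\beta_i$, which gives the claim.

(b) If $t<j$, choose a nonzero $\chi\in L^*$ that vanishes on all $g_i$. If $t=j$, consider the simplex with vertices $v(z)$ and $v(z)+\beta_i(z)g_i$, $i=1,\dots,j$. It lies in $Q$ and is full-dimensional in $z+L$. Moreover,
\[
\beta_i(z)\,u_zg_i\le\mu_1(z)\,u_zg_1\le u_zz-u_zv(z).
\]
So $u_z$ is at most $u_zz$ at all vertices of the simplex, and it is strictly smaller at $v(z)$. Since $z$ is optimal, the relative interior of the simplex contains no point of $z+(L\cap\Z^n)$. The flatness theorem gives a nonzero $\chi\in L^*$ for which every $\beta_i(z)|\chi g_i|$ is bounded in terms of $n$.

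(c) The function $\rho_i$ is the minimum of $1$ and of the functions $(b_l-a_lv(z))/(a_lg_i)$ with $a_lg_i>0$. These are affine, constant on translates of $L$, and positive on the class by \eqref{eq:step}. By Lemma~\ref{lem:size}(a), $R'$ splits into $O(1)$ sets on which every $\log\rho_i$ varies by $O(E)$.

Next, $|\log r_i|\le B$ by \eqref{eq:norm}. If $z,z'\in R'$ and $r_i(z)<2^s<r_i(z')$ for an integer $s$, then the hyperplane $ug_1=2^sug_i$ belongs to $H_L$ and crosses $R'$. Different such $s$ give different hyperplanes, because in this case $ug_1$ and $ug_i$ are not proportional as functions of $u$. Hence $\log r_i$ varies on $R'$ by at most $\cro_{H_L}(R')+1=O(E)$.

Cut each of these ranges into $O(1)$ intervals of length at most $E/4$. This splits $R'$ into $O(1)$ sets on which all $\log\rho_i$ and $\log r_i$ vary by at most $E/4$. Within such a set, $\mu_1(z)\le\mu_1(z')$ implies $\beta_i(z)\le2^{E/4}\beta_i(z')$ for all $i$. Ordered by $\mu_1$, the set is an $E$-chain.
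\end{proof}

One could now cut $U$ by all the hyperplanes, branch on a flat direction, and repeat in the resulting layers. That costs a factor $\varphi^{k-1}$ at every level of the recursion. To pay this factor only once, we pass to a smaller subspace only when there is a large gap between successive widths. The gap forces many points to share the subspace, and therefore to share its hyperplanes. These hyperplanes are then cut together with the ones introduced earlier. Write
\[
\sigma_H(R)=\size(R)+\cro_H(R).
\]

\begin{lemma}[Refinement]\label{lem:refine}
Let $L$ be a rational subspace of dimension $j$, let $H$ be a finite set of hyperplanes, let $R\subseteq S$, and let $1\le D\le A$. Suppose that
\begin{enumerate}[(i)]
\item $\sigma_H(R)=O(A)$, and
\item for every $E\ge D$, every $R'\subseteq R$ with $\cro_H(R')\le E$ splits into $O(1)$ sets with $\size_L=O(E)$.
\end{enumerate}
Then $R$ splits into $O\bigl((A/D)^{k-1}(\log 2A)^{2^j-1}\bigr)$ sets with $\sigma_H=O(D)$.
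\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, apply \eqref{eq:cut} and then (ii) with $E=D$.

Let $j\ge1$. It suffices to treat one class of Lemma~\ref{lem:widths}, so assume that $R$ is such a class, and put $H'=H\cup H_L$. Then $\sigma_{H'}(R)=O(A)$. Hypothesis (ii) and Lemma~\ref{lem:widths}(c) show the following.
\begin{enumerate}
\item[$(*)$] For $E\ge D$, every $R'\subseteq R$ with $\cro_{H'}(R')=O(E)$ splits into $O(1)$ $E$-chains with $\size_L=O(E)$.
\end{enumerate}

For $z\in R$ and $q=1,\dots,j$, let $W_q(z)$ be the least $W\in\{D,2D,4D,\dots\}$ such that either $W\ge A$, or $L^*$ contains $q$ linearly independent forms with $\|\chi\|_z\le\omega2^W$. By Lemma~\ref{lem:widths}(b),
\[
D=W_1(z)\le W_2(z)\le\dots\le W_j(z)<2A.
\]
After splitting $R$ into $O((\log2A)^j)$ sets, we may assume that $W_q=W_q(z)$ does not depend on $z$. Put $W_{j+1}=2A$.

\medskip\noindent\emph{Claim.} Let $1\le q\le j$. Every $R'\subseteq R$ with $\sigma_{H'}(R')=O(W_{q+1})$ splits into
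\[
O\bigl((W_{q+1}/W_q)^{k-1}(\log2A)^{2^{j-q}-1}\bigr)
\]
sets with $\sigma_{H'}=O(W_q)$.

\medskip
The lemma follows by applying the claim for $q=j,j-1,\dots,1$ in turn. Indeed, the ratios $W_{q+1}/W_q$ multiply to $2A/D$, and the total exponent of $\log2A$ is $j+\sum_{q=1}^j(2^{j-q}-1)=2^j-1$.

It remains to prove the claim. If $W_{q+1}\le4W_q$, no splitting is needed. So let $W_q<W_{q+1}/4$. Then $W_q<A$, and for each $z\in R'$ we can choose $q$ independent forms in $L^*$ with $\|\chi\|_z\le\omega2^{W_q}$. Call them the \emph{short forms} of $z$, and let $\Pi(z)$ be their linear span. By $(*)$, we may assume that $R'$ is a $W_{q+1}$-chain.

We first show that $\Pi(z)$ is the same for all $z\in R'$. This is clear if $q=j$. If $q<j$, the minimality of $W_{q+1}$ shows that the forms in $L^*$ with $\|\chi\|_z\le\omega2^{W_{q+1}/2}$ span a space of dimension at most $q$. They include the short forms of $z$, so this space is $\Pi(z)$. Now let $z$ precede $z'$ in the chain. Every short form $\chi$ of $z'$ satisfies
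\[
\|\chi\|_z\le2^{W_{q+1}/4}\,\omega2^{W_q}\le\omega2^{W_{q+1}/2}.
\]
Thus $\Pi(z')\subseteq\Pi(z)$, and the two spaces have equal dimension. Let $L'\subseteq L$ be the common kernel of the forms in this space. It is a rational subspace of dimension $j-q<j$.

We next verify (ii) for the set $R'$, the subspace $L'$ and the hyperplanes $H'$, with $W_q$ in place of $D$. Let $E\ge W_q$, and take a subset of $R'$ with $\cro_{H'}\le E$. By $(*)$, it splits into $O(1)$ $E$-chains $C$ with $\size_L(C)=O(E)$. Let $\chi_1,\dots,\chi_q$ be the short forms of the last point of $C$. By Lemma~\ref{lem:widths}(a), all $z\in C$ satisfy
\[
|\chi_i(\tau(z))|\le\|\chi_i\|_z\le2^{E/4}\,\omega2^{W_q}\le2^{O(E)}.
\]
The common kernel of the $\chi_i$ is $L'$, so $\size_{L'}(C)=O(E)$ by Lemma~\ref{lem:size}(b).

The claim now follows from the induction hypothesis, applied to $R'$, $L'$ and $H'$ with $(W_{q+1},W_q)$ in place of $(A,D)$.
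\end{proof}

\begin{theorem}[Shadows of the integer hull]\label{thm:int}
Fix $n,m,k\ge1$. Let $Q\subseteq[-2^\varphi,2^\varphi]^n$ be a rational polytope described by $m$ inequalities. Every shadow of $Q_I$ of dimension at most $k$ has $O(\varphi^{k-1}(\log\varphi)^{2^n})$ vertices.
\end{theorem}

\begin{proof}
After composing with a linear map that is injective on its affine hull, we may assume that the shadow lies in $\R^k$. Take $S$ from Lemma~\ref{lem:generic}. The coordinate forms show that $\size(S)\le\varphi+1$. Apply Lemma~\ref{lem:refine} with $R=S$, $L=\R^n$, $H=\emptyset$, $A=\varphi$ and $D=1$. Hypothesis (ii) holds because $\size_{\R^n}=0$. Hence $S$ splits into $O(\varphi^{k-1}(\log\varphi)^{2^n})$ sets with $\size=O(1)$, and each of these has $O(1)$ elements.
\end{proof}

\section{Shadows of the mixed-integer hull}\label{sec:vert}

We return to $P=\conv(V)$. Both $|V|$ and $d$ may vary in this section.

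\begin{theorem}[Vertices of shadows]\label{thm:vertices}
For every $n\ge1$ there is a constant $c_n$ such that, for all $k\ge1$, every shadow of $P_{MI}$ of dimension at most $k$ has at most
\[
c_n\,|V|^{n+1}\,\varphi^{\min\{k,n\}-1}\,(\log\varphi)^{2^n}
\]
vertices. The exponent of $\varphi$ cannot be lowered.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:simplices}, the shadow is the convex hull of at most $|V|^{n+1}$ translates of shadows of integer hulls of simplices in $\R^n$. Every vertex of the shadow is a vertex of one of these pieces. Each piece has dimension at most $\min\{k,n\}$, and a simplex in $\R^n$ of any dimension is described by at most $2n$ inequalities. Theorem~\ref{thm:int} gives the bound.

For the last statement, let $k'=\min\{k,n\}\ge2$. Place a $k'$-dimensional simplex from~\cite{BHL} in the first $k'$ coordinates, and project onto these coordinates. The shadow has $\Omega(\varphi^{k'-1})$ vertices.
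\end{proof}

The diameter bound follows by the parametric objective method of Gass and Saaty~\cite{GS}.

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Given two vertices of $P_{MI}$, choose forms $c_0$ and $c_1$ in the interiors of their normal cones. We choose them in general position, so that the segment $[c_0,c_1]$ crosses the walls of the normal fan transversally and avoids all cones of codimension at least two. The vertices whose normal cones meet the segment form a path between the two given vertices. Each of them is the unique minimizer of a form on the segment. They are therefore mapped to distinct vertices of the shadow under $(c_0,c_1)$, and Theorem~\ref{thm:vertices} with $k=2$ bounds the length of the path.

For the lower bound, place a triangle from~\cite{BHL} in the first two coordinates. Its integer hull is a polygon with $\Omega(\varphi)$ vertices.
\end{proof}

\begin{remark}
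The algorithm of~\cite{HOW} minimizes a concave function $f$ by evaluating it at all vertices of $P_{MI}$. Suppose that $f=g\circ T$, where $T$ is a rational matrix with $k$ rows and $g$ is concave. Linear programming identifies, among the images of those vertices, the vertices of $TP_{MI}$. For fixed $n$, the algorithm thus remains polynomial and needs only $O(|V|^{n+1}\varphi^{k-1}(\log\varphi)^{2^n})$ evaluations.
\end{remark}

\section{Facets of the mixed-integer hull}\label{sec:faces}

In this section we study the dependence on $\varphi$ alone. Constants in $O(\cdot)$ depend on $n$ and $|V|$.

Let $X=P\cap(\Z^n\times\R^d)$. For $\epsilon\in\{0,1\}^n$, let $X_\epsilon=\{(x,y)\in X:x\equiv\epsilon\pmod2\}$. For a nonempty face $F$ of $P_{MI}$, define
\[
\mathcal E(F)=\{\epsilon:F\cap X_\epsilon\ne\emptyset\},\qquad
N(F)=\sum_{x\in\Z^n,\ F_x\neq\emptyset}\lin(F_x-F_x),
\]
where $\lin$ denotes the linear span. The next lemma is a variant of the parity argument of Doignon, Bell and Scarf~\cite{Doi,Bel,Sca}.

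\begin{lemma}[One point from each parity class]\label{lem:parity}
Choose any point $p_\epsilon\in F\cap X_\epsilon$ for each $\epsilon\in\mathcal E(F)$. Then
\[
\aff F=\aff\{p_\epsilon:\epsilon\in\mathcal E(F)\}+N(F).
\]
Moreover, $N(F)$ takes only $O(1)$ values as $F$ ranges over the faces of $P_{MI}$.
\end{lemma}

\begin{proof}
The right-hand side lies in $\aff F$. Conversely, let $f$ be an affine function that vanishes on the right-hand side. Then $f$ is constant on each fiber $F_x$ with $x\in\Z^n$, so $f(F\cap X)$ is finite. If $p\in F\cap X_\epsilon$, then $(p+p_\epsilon)/2\in F\cap X$, and $f$ takes the value $f(p)/2$ there. A finite set of real numbers that is closed under halving has no nonzero element. Hence $f$ vanishes on $F=\conv(F\cap X)$, which proves the equality.

For $x\in\Z^n$, a nonempty fiber $F_x$ is a face of $P_x$. Let $G$ be the smallest face of $P$ that contains it. Then $F_x=G_x$, and this set meets the relative interior of $G$. Therefore $\lin(F_x-F_x)=\lin(G-G)\cap(\{0\}\times\R^d)$. So $N(F)$ is determined by a set of faces of $P$, and $P$ has at most $2^{|V|}$ faces.
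\end{proof}

\begin{theorem}[Faces of shadows and facets of the hull]\label{thm:faces}
There is a constant $\gamma$, depending only on $n$, such that the following hold.
\begin{enumerate}[(a)]
\item For $k\ge1$, every shadow of $P_{MI}$ of dimension at most $k$ has $O(\varphi^{k-1}(\log\varphi)^\gamma)$ faces in total.
\item $P_{MI}$ has $O(\varphi^{\min\{n+d,\,2^n\}-1}(\log\varphi)^\gamma)$ facets.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $TP_{MI}$ be the shadow. For a nonempty set $\mathcal E$ of parities, consider the Minkowski sum
\[
M_{\mathcal E}=\sum_{\epsilon\in\mathcal E}T\conv(X_\epsilon).
\]
All summands lie in $TP_{MI}$, so $\dim M_{\mathcal E}\le k$. The polytope $\conv(X_\epsilon)$ is an affine image of the mixed-integer hull of $P^\epsilon=\{(x,y):(2x+\epsilon,y)\in P\}$. Hence $M_{\mathcal E}$ is a translate of a shadow of the mixed-integer hull of $\prod_{\epsilon\in\mathcal E}P^\epsilon$. This product has $O(1)$ vertices and at most $n2^n$ integer variables, all bounded by $2^\varphi$. By Theorem~\ref{thm:vertices}, $M_{\mathcal E}$ has $O(\varphi^{k-1}(\log\varphi)^\gamma)$ vertices, with $\gamma=2^{n2^n}$.

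Let $G$ be the face of $TP_{MI}$ on which a form $\theta$ is minimal. Let $F=P_{MI}\cap T^{-1}(G)$ and $\mathcal E=\mathcal E(F)$, and choose a vertex $w$ of $M_{\mathcal E}$ that minimizes $\theta$. There is a unique way to write $w=\sum_\epsilon w_\epsilon$ with $w_\epsilon\in T\conv(X_\epsilon)$. Each $w_\epsilon$ is a vertex of its summand and minimizes $\theta$ there. Thus $w_\epsilon=Tp_\epsilon$ for some $p_\epsilon\in X_\epsilon$, and $p_\epsilon\in F$ because $X_\epsilon$ meets $F$. By Lemma~\ref{lem:parity},
\[
\aff G=\aff\{w_\epsilon:\epsilon\in\mathcal E\}+TN(F).
\]
So $G$ is determined by $\mathcal E$, $N(F)$ and $w$, and there are $O(1)$ choices for the first two.

(b) Let $F$ be a facet of $P_{MI}$, and let $T$ be the quotient map by $N(F)$. Since $N(F)$ is parallel to $F$, the set $TF$ is a facet of $TP_{MI}$, and $F=P_{MI}\cap T^{-1}(TF)$. Lemma~\ref{lem:parity} gives $\dim TF\le2^n-1$, so $\dim TP_{MI}\le\min\{n+d,2^n\}$. Only $O(1)$ maps $T$ arise in this way, and we apply (a) to each.
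\end{proof}

The following Cayley polytope of lattice polygons shows that the exponent in (b) has to grow exponentially with $n$.

\begin{example}\label{ex:lower}
Let $n\ge2$ and $d\ge0$, and put
\[
h=\min\{\lfloor(n+d)/2\rfloor,\,2^{n-2}\},\qquad s=\lceil\log h\rceil.
\]
We construct a polytope $P$ with $3h$ vertices, each of encoding size $O(\varphi)$, such that $P_{MI}$ has $\Omega(\varphi^h)$ facets.

By~\cite{BHL}, there is a triangle $\Delta\subseteq\R^2$ of encoding size $O(\varphi)$ whose integer hull has $\Omega(\varphi)$ edges. After a reflection, $\Omega(\varphi)$ of them have an inner normal of the form $(1,\nu)$. Let $e_1,e_2,\dots$ be the unit vectors, and take the basis $f_0=e_1$, $f_1=e_2$ and $f_i=e_2+e_{i+1}$, $2\le i\le h$, of $\R^{h+1}$. For $1\le i\le h$, put $\iota_i(\xi)=\xi_1f_0+\xi_2f_i$. The first two coordinates of $\iota_i(\xi)$ are $\xi_1$ and $\xi_2$.

Since $s+1\le h\le2^s$, we can choose $h$ distinct vectors in $\{0,1\}^s$ that include $0$ and the unit vectors. Extend these $s+1$ vectors by zeros, and extend the others by distinct unit vectors of length $h-s-1$. This gives affinely independent points $t^1,\dots,t^h\in\{0,1\}^{h-1}$. Let
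\[
P=\conv\bigcup_{i=1}^h\bigl(\iota_i(\Delta)\times\{t^i\}\bigr)\subseteq\R^{h+1}\times\R^{h-1},
\]
and append $n+d-2h$ zero coordinates. As integer variables, take the first two coordinates of the first factor, the first $s$ coordinates of the second, and any $n-s-2$ others.

At a mixed-integer point of $P$, those $s$ coordinates form a vertex of $[0,1]^s$. The point is therefore of the form $(\iota_i(\xi),t^i)$, with $\xi\in\Delta\cap\Z^2$. Conversely, all such points are integral. Hence $P_{MI}=\conv\bigcup_i(\iota_i(\Delta_I)\times\{t^i\})$.

Now choose any edges $J_1,\dots,J_h$ of $\Delta_I$ with inner normals $(1,\nu_1),\dots,(1,\nu_h)$. Let $c$ be the form on $\R^{h+1}$ with $cf_0=1$ and $cf_i=\nu_i$. On $\iota_i(\Delta_I)$, it is minimal exactly on $\iota_i(J_i)$. As the $t^i$ are affinely independent, we can add an affine function of the second factor so that all $h$ minima become zero. This exposes the proper face $\conv\bigcup_i(\iota_i(J_i)\times\{t^i\})$ of $P_{MI}$. The face contains segments in the $h$ independent directions $(f_i-\nu_if_0,0)$, and its projection to $\R^{h-1}$ is full-dimensional. So it has dimension $2h-1$ and is a facet. Different choices of the edges give different facets.
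\end{example}

\begin{remark}
For $n\ge2$, the exponent $\min\{n+d,2^n\}-1$ in Theorem~\ref{thm:faces}(b) is less than four times the exponent $h$ in Example~\ref{ex:lower}. We have not determined the exact value. We also do not know whether a power of $\log\varphi$ is needed in Theorems~\ref{thm:diam} and~\ref{thm:vertices} when $k<n$. It enters only in the proof of Lemma~\ref{lem:refine}, where the points are grouped by $W_1(z),\dots,W_j(z)$.
\end{remark}

\end{document}
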